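\documentclass{amsart}
\usepackage{amssymb}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\mise}{\mathrm{MISE}}
\newcommand{\Rp}{R_{\mathrm{prop}}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title[The cost of proper weight functions]{The cost of proper weight functions in tuned kernel density estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A density estimator that averages a non-negative weight function over $n$ samples is called proper if every summand integrates to one. We study what this constraint costs when the weight function is selected from $M$ candidates by an arbitrary data-driven rule. The densities are periodic and bounded away from zero. For trigonometric polynomials of fixed degree $N$ and $M\le n^{a}$ with $a<N/2$, the minimax mean integrated squared error has exact order $n^{-4/5}M^{-1/(5N)}$ for proper candidates, and $n^{-4/5}M^{-2/(5N)}$ for candidates of mass at most $A$, where $A>1$ is fixed. Normalisation therefore squares the number of candidates needed and can change the power of $n$. For Sobolev balls of order $\beta>2$ and $1\ll\log M\ll n^{1/(2\beta+1)}$, we find the exact minimax constant for proper candidates, which shifted sample-smoothing estimators attain. For large $\beta$, candidates whose mass tends to one beat this constant by a factor exponential in $\beta$.
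\end{abstract}

\maketitle

\section{Introduction}

Most kernel density estimators (KDEs) in common use have the form
\begin{equation}
\hat f(x)=\frac1n\sum_{i=1}^{n}W(X_i,x),\label{eq:estimator}
\end{equation}
where $X_1,\ldots,X_n$ are independent samples from a density $f$ and $W$ is a weight function \cite{Whittle,Walter}. We only consider $W\ge0$. Hoffmann and Jones analysed many such estimators in a single framework \cite{HJ}. They obtained a mean integrated squared error (MISE) of order $n^{-4/5}$, gave plugin rules for choosing $W$, and recommended \emph{proper} weight functions, for which each summand is a density. We ask how far any rule for choosing $W$ can improve on their results, and whether the recommendation has a cost. Three lines of earlier work are relevant.

\emph{Shifted KDEs:} The bandwidth of a balloon estimator varies with $x$, and that of a sample-smoothing estimator varies with $X_i$ \cite{Terrell}. Displacing the kernels can cancel the leading bias \cite{Samiuddin,JMH}, and indeed the bias to any order \cite{Hall}. The displacement depends on $f$, so the gain is limited by how much about $f$ is fed into $W$.

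\emph{Proper and improper KDEs:} Chen's gamma estimator \cite{Chen} does not integrate to one, and proper alternatives have been proposed \cite{Jeon,HJ,Geenens}. The proper and improper estimators compared in \cite{HJ} have the same rate. Recent lower bounds for asymmetric kernels, such as those of Ouimet \cite{Ouimet}, concern one kernel family at a time.

\emph{Tuned KDEs:} Hjort and Glad used a fitted parametric density to change the bias constant \cite{Hjort}. Devroye and Lugosi showed that an unrestricted bandwidth function cannot be tuned optimally in $L^1$ \cite{Devroye}. Closest to our formulation is the work of Zhu and Lafferty, who found the exact minimax risk in Gaussian white noise when the \emph{estimate} takes one of $M$ values \cite{Zhu}. We restrict only the \emph{weight function} to $M$ values, and then apply it to the whole sample.

Section~\ref{sec:prelim} sets up the problem for periodic densities that are bounded away from zero. Section~\ref{sec:proper} gives the minimax rate of proper estimators for trigonometric polynomials and their minimax constant for Sobolev balls, provided $M$ does not grow too fast. Section~\ref{sec:improper} gives the minimax rate of improper estimators of bounded mass for trigonometric polynomials, in which the exponent of $M$ is doubled. It also shows that they beat the Sobolev constant when the smoothness is large. Section~\ref{sec:application} treats plugin rules and positive data, and Section~\ref{sec:discussion} lists what remains open.

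\section{Preliminaries\label{sec:prelim}}

We work on the circle $\mathbb R/\mathbb Z$ with distance $|x-y|$. The $L^2$ norm and inner product are $\|\cdot\|$ and $(\cdot,\cdot)$, and $\langle\cdot\rangle$ denotes expectation. For a measurable $W\ge0$, put
\[
Tf(x)=\int dy\,W(y,x)f(y),\qquad\|W\|^2=\iint dx\,dy\,W^2(y,x).
\]
The MISE of the estimator in Eq.~\eqref{eq:estimator} is
\begin{equation}
\mise(W,f)=\|(T-I)f\|^2+\frac1n\left(\iint dx\,dy\,W^2(y,x)f(y)-\|Tf\|^2\right).\label{eq:mise}
\end{equation}

\begin{defn}
The \emph{mass} of a weight function is $\overline W(y)=\int dx\,W(y,x)$, where the integral is over the evaluation point. The weight function is \emph{proper} if $\overline W\equiv1$.
\end{defn}

\begin{defn}
A \emph{tuned estimator} with $M$ candidates consists of non-random weight functions $W_1,\ldots,W_M\ge0$ and a measurable rule that selects one of them from the sample for use in Eq.~\eqref{eq:estimator}. For a class of densities $\mathcal F$, let
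\[
R_A(\mathcal F)=\inf\,\sup_{f\in\mathcal F}\big\langle\|\hat f-f\|^2\big\rangle,
\]
where the infimum is over tuned estimators with $M$ candidates of mass at most $A$. The same infimum over proper candidates is $\Rp(\mathcal F)$.
\end{defn}

The candidates may depend on $n$ and $\mathcal F$. They need not be local, smooth or derived from a kernel.

Fix $0<\rho<1$, an integer $N\ge1$, and numbers $\beta>2$ and $L>0$. Let $f_j$ be the coefficient of $e_j(x)=\exp(2\pi\mathrm ijx)$ in $f$, and let $\|f\|_\beta^2=\sum_j|2\pi j|^{2\beta}|f_j|^2$. We study the classes
\begin{align*}
\cT&=\{\text{densities }f\ge\rho:\ f_j=0\text{ for }|j|>N\},\\
\cS&=\{\text{densities }f\ge\rho:\ \|f\|_\beta\le L\}.
\end{align*}
For $\cS$ we write $s=\beta-2$ and assume that, as $n\to\infty$,
\begin{equation}
k=\log M\to\infty\qquad\text{and}\qquad k=o\big(n^{1/(2\beta+1)}\big).\label{eq:regime}
\end{equation}
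Finally, $K(z)=\frac{3}{4\sqrt5}(1-z^2/5)_+$ is the Epanechnikov kernel with unit variance \cite{Epanechnikov}, $K_h(z)=K(z/h)/h$, and $\kappa=\int dz\,K^2(z)=3/(5\sqrt5)$.

\section{Proper estimators\label{sec:proper}}

The upper bounds in this section use a special case of the estimators in \cite{JMH,HJ}.

\begin{defn}
A \emph{shifted sample-smoothing estimator} with fixed bandwidth $h$ and bounded shift $\delta$ has the proper weight function
\begin{equation}
W(y,x)=K_h\big(y+h^2\delta(y)-x\big).\label{eq:shifted}
\end{equation}
\end{defn}

The shift can be chosen so that a given density $p$ is estimated without bias. The bias at $f$ is then about $h^2(f-p)''/2$, and we let $p$ run through a net of the class. The next two theorems show that no proper estimator does better.

\begin{thm}\label{thm:proper-trig}
Fix $0<a<N$. Uniformly over $1\le M\le n^a$, as $n\to\infty$,
\[
\Rp(\cT)\asymp R_1(\cT)\asymp n^{-4/5}M^{-1/(5N)}.
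\]
Candidates of the form \eqref{eq:shifted} attain this order.
\end{thm}

\begin{thm}\label{thm:proper-sobolev}
If $\beta>2$ and Eq.~\eqref{eq:regime} holds, then
\begin{equation}
\Rp(\cS)\sim R_1(\cS)\sim\frac54\,\kappa^{4/5}\epsilon^{2/5}n^{-4/5},\qquad\text{where}\quad\epsilon=L\left(\frac{s}{\pi\log M}\right)^{s}.\label{eq:constant}
\end{equation}
Candidates of the form \eqref{eq:shifted} attain this constant.
\end{thm}

Proofs are in Appendix~\ref{app:proofs}. Equation~\eqref{eq:constant} is Epanechnikov's formula with $\|f''\|$ replaced by the accuracy to which $M$ codewords can describe $f''$. Variable bandwidths, asymmetric kernels and non-local weights cannot improve it. Both lower bounds rest on the fact that an operator which conserves mass and spreads it out must dissipate every difference between two densities.

\section{Improper estimators\label{sec:improper}}

An improper weight function can be unbiased for many densities at once. Take distinct points $x_1,\ldots,x_Q$ with $Q\ge2$, which we call anchors, and put
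\begin{equation}
\varphi_l(x)=\prod_{j\ne l}\frac{\sin^2\pi(x-x_j)}{\sin^2\pi(x_l-x_j)},\qquad Jg=\sum_{l=1}^Qg(x_l)\varphi_l.\label{eq:J}
\end{equation}
Then $J$ is a positive projection whose range consists of trigonometric polynomials of degree less than $Q$. For equally spaced anchors, it is Jackson's interpolation by Fej\'er kernels \cite[Chapter~X]{Zygmund}.

\begin{defn}
An \emph{anchored balloon estimator} has the weight function
\begin{equation}
W(y,x)=\big(1-\lambda(x)\big)K_{h(x)}(y-x)+\sum_{l=1}^Q\nu_l(x)K_{h(x)}(y-x_l),\label{eq:anchored}
\end{equation}
where $0\le\lambda\le1$ and $\nu_l\ge0$.
\end{defn}

Small coefficients $\lambda$ and $\nu_l$ suffice to remove the bias on the whole range of $J$, except very near the anchors. Moreover, every $f\in\cT$ satisfies $Jf=f$ for some $N+1$ anchors with $x_1=0$. We therefore need to tune only $N$ numbers, although $\cT$ has dimension $2N$. This saving is the largest possible.

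\begin{thm}\label{thm:improper-trig}
Fix $A>1$ and $0<a<N/2$. Uniformly over $1\le M\le n^a$, as $n\to\infty$,
\[
R_A(\cT)\asymp n^{-4/5}M^{-2/(5N)}.
\]
Candidates of the form \eqref{eq:anchored} whose mass tends uniformly to one attain this order.
\end{thm}

For Sobolev balls, the anchors remove one octave of frequencies from the part of $f$ that has to be described.

\begin{thm}\label{thm:improper-sobolev}
There is a constant $C$, depending only on $L$, such that the following holds. If $\beta>3$, $A>1$ and Eq.~\eqref{eq:regime} holds, then
\[
\limsup_{n\to\infty}\frac{R_A(\cS)}{\Rp(\cS)}\le C\left(\frac34\right)^{2\beta/5}.
\]
The bound is achieved by candidates whose mass tends uniformly to one.
\end{thm}

Both theorems are proved in Appendix~\ref{app:proofs}.

\section{Application\label{sec:application}}

\subsection{Comparing proper and improper weight functions}

On $\cT$ with $M=\lfloor n^a\rfloor$ and $a<N/2$, the two minimax rates are $n^{-4/5-a/(5N)}$ and $n^{-4/5-2a/(5N)}$. As $a$ increases to $N/2$, they approach $n^{-9/10}$ and $n^{-1}$. For example, when $N=1$ every $f\in\cT$ can be written as
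\[
f(x)=\frac{f(0)\sin^2\pi(x-x_2)+f(x_2)\sin^2\pi x}{\sin^2\pi x_2}
\]
for some $x_2$. A proper weight function has to be tuned to both parameters of $f$, whereas an anchored one needs only $x_2$.

\subsection{Plugin rules}

Let proper weight functions $W_\theta$ be indexed by $\theta\in[-n^b,n^b]^q$ with $b,q$ fixed, and suppose that $\sup|W_\theta-W_{\theta'}|\le n^b|\theta-\theta'|$. The parameter may control the kernel, the bandwidth function and the shift. Rounding it to a grid of mesh $n^{-b-1}$ changes the estimate by $O(1/n)$ and leaves $\log M=O(\log n)$. By Theorem~\ref{thm:proper-sobolev}, the maximal MISE over $\cS$ is at least a constant times $n^{-4/5}(\log n)^{-2s/5}$, however $\theta$ is estimated.

\subsection{Positive random variables}

Let $f_0$ be a positive reference density on $(0,\infty)$, such as the log-normal density used in \cite{HJ}, with distribution function $F_0$. The substitutions
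\[
f\mapsto f_0(x)f\big(F_0(x)\big),\qquad W\mapsto f_0(x)W\big(F_0(y),F_0(x)\big)
\]
are bijections that preserve non-negativity and mass. All four theorems therefore hold for the images of $\cT$ and $\cS$ on the half-line, with the squared error weighted by $1/f_0$.

\section{Discussion\label{sec:discussion}}

Within the stated ranges of $M$, shifted sample-smoothing estimators are optimal among proper estimators, in rate on $\cT$ and in constant on $\cS$. An arbitrarily small excess of mass changes the rate on $\cT$. The cost comes from normalising each summand. Our improper estimates have integral $1+o(1)$, which differs from one by at most $\|\hat f-f\|$, so dividing by it gives a density with the same order of MISE.

The lower bounds apply to non-negative weights of bounded mass. Signed weights, for instance, attain the rate $n^{-1}$ on $\cT$ without tuning. Theorem~\ref{thm:improper-sobolev} is only an upper bound, and it shows a gain only for large $\beta$. We do not know the exact constant for improper estimators on $\cS$, or whether the base $3/4$ is optimal.

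\appendix

\section{Proofs\label{app:proofs}}

Throughout, $n$ is large, and $c,C$ are positive constants that do not depend on $n$, $M$ or the candidates. We put $\epsilon=M^{-1/(2N)}$ for Theorem~\ref{thm:proper-trig} and $\epsilon=M^{-1/N}$ for Theorem~\ref{thm:improper-trig}, and otherwise take $\epsilon$ from Eq.~\eqref{eq:constant}. Let
\[
h_0=(n\epsilon^2)^{-1/5},\qquad r=n^{-4/5}\epsilon^{2/5}=h_0^4\epsilon^2=\frac1{nh_0}.
\]
In each theorem $h_0\log(2M)\to0$, so $\log(2M)/n=o(r)$. The first two lemmas reduce the analysis of a selection rule to that of Eq.~\eqref{eq:mise}. We write $\hat f_j$ for the estimator with weight function $W_j$.

\begin{lem}\label{lem:concentration}
Suppose that $\log M\le\sqrt n$ and that $f$, $\overline W_j$, $T_j1$ and $W_j/\sqrt n$ are bounded by a constant. Then
\[
\Big\langle\max_{j\le M}\big|\,\|\hat f_j-f\|-\mise(W_j,f)^{1/2}\big|^2\Big\rangle\le\frac{C\log(2M)}n.
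\]
\end{lem}

\begin{proof}
We use Talagrand's inequality \cite{Talagrand,Klein} in the following form. Let $\xi_i$ be i.i.d.\ centred elements of a separable Hilbert space with $\|\xi_i\|\le B$ and $\langle(u,\xi_i)^2\rangle\le\sigma^2$ for all unit vectors $u$. Then $Z=\|\sum_{i\le n}\xi_i\|$ satisfies
\[
\Pr\big(|Z-\langle Z\rangle|\ge t\big)\le C\exp\left(-\frac{ct^2}{n\sigma^2+B\langle Z\rangle+Bt}\right).
\]
Take $\xi_i=W_j(X_i,\cdot)-T_jf$. Schur's test bounds the operator norm of $T_j$, so $\sigma\le C$. Also $B^2\le C\sqrt n$ and $\langle Z\rangle\le\sqrt nB$. The denominator is thus at most $C(n+n^{1/4}t)$. In particular, $\langle Z^2\rangle^{1/2}-\langle Z\rangle\le C\sqrt n$.

Let $b=(T_j-I)f$ and $Y=\sum_i(b/\|b\|,\xi_i)$, with $Y=0$ if $b=0$. Bernstein's inequality gives the same tail bound for $Y$. Since $\|\hat f_j-f\|^2=\|b\|^2+2\|b\|Y/n+Z^2/n^2$, the difference in the statement is at most $(2|Y|+|Z-\langle Z^2\rangle^{1/2}|)/n$. A union bound and integration over $t$ finish the proof.
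\end{proof}

\begin{lem}\label{lem:reduction}
Let $\log M\le\sqrt n$. For any $M$ candidates of mass at most $A$, there is a set $\mathcal W$ of at most $M$ bounded weight functions with $\overline W\le A$ and $T1\le8$ such that
\[
\Big\langle\min_j\|\hat f_j-f\|^2\Big\rangle^{1/2}\ge\min\Big\{n^{-1/4},\min_{W\in\mathcal W}\mise(W,f)^{1/2}\Big\}-C\sqrt{\frac{\log(2M)}n}
\]
for every density with $1/2\le f\le3/2$ and $\|f''\|\le1$.
\end{lem}

\begin{proof}
Average each $W_j(y,\cdot)$ over a centred window of length $b=n^{-1/3}$. The new weight function has the same mass and is at most $A/b$. Its estimator $\check f_j$ satisfies
\[
\|\check f_j-f\|\le\|\hat f_j-f\|+b^2,\qquad\sup\check f_j\le3/2+b^{-1/2}\|\hat f_j-f\|.
\]
Let $\mathcal W$ consist of the new weight functions with $T1\le8$ everywhere, and apply Lemma~\ref{lem:concentration} to them.

For any other $j$, there is a point $x$ at which $\check f_j(x)$ is an average of $n$ i.i.d.\ variables in $[0,A/b]$ with mean at least $4$. The event $\|\hat f_j-f\|\le n^{-1/4}$ forces $\check f_j(x)\le2$. By Chernoff's bound it has probability at most $\exp(-cn^{2/3})$, which remains negligible after summing over $j$.
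\end{proof}

Normalisation enters through one identity. Let $f_1$ be a smooth positive density, let $v=u/f_1$, and put
\[
\cE(u)=\frac12\iint dx\,dy\,W(y,x)f_1(y)\big(v(x)-v(y)\big)^2+\frac12\int dy\,\big(1-\overline W\big)f_1v^2.
\]
Both terms are non-negative if $\overline W\le1$. Expanding the square gives
\begin{equation}
\big(v,(I-T)u\big)=\cE(u)-\tfrac12\big(v^2,(T-I)f_1\big).\label{eq:dirichlet}
\end{equation}
The next lemma also uses Korovkin's device of testing a positive operator on a non-negative function that vanishes at the evaluation point \cite{Korovkin}.

\begin{lem}\label{lem:korovkin}
Let $0<h\le1$ and $\|W\|^2\le1/h$. Let $U$ be a space of real trigonometric polynomials of degree at most $N$ that contains a density $f_1$ with $1/2\le f_1\le3/2$. Suppose that either
\begin{enumerate}
\item[(i)] $\dim U=2$ and $\overline W\le1$, or
\item[(ii)] $\dim U=N+2$.
\end{enumerate}
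Then $T-I$ has operator norm at least $ch^2$ on $U$, where $c>0$ depends only on $N$.
\end{lem}

\begin{proof}
Otherwise there is a sequence of such objects along which the norm is $o(h^2)$. We may assume that $U\to U_\infty$ and $f_1\to f_\infty$. The function
\[
\Theta(x)=\sup\{|(T-I)u(x)|:u\in U,\ \|u\|\le1\}
\]
satisfies $\|\Theta\|=o(h^2)$, because $U$ has bounded dimension.

Suppose that, for every $x$ in a set $\cC$ whose measure is bounded below, we have a function $\psi_x\ge0$ with
\begin{equation}
|\{y:\psi_x(y)\le t\}|\le C\sqrt t\qquad\text{for all }t>0.\label{eq:sublevel}
\end{equation}
By Markov's inequality, $\Theta(x)=o(h^2)$ and $\int dy\,W^2(y,x)\le C/h$ on at least half of $\cC$. There $Tf_1(x)\ge1/4$, so $\int dy\,W(y,x)\ge1/6$. By the Cauchy--Schwarz inequality, the set $\{\psi_x\le ch^2\}$ contributes at most $1/12$ to this integral if $c$ is small. Hence, on half of $\cC$,
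\begin{equation}
T\psi_x(x)\ge ch^2/12\qquad\text{and}\qquad\Theta(x)=o(h^2).\label{eq:spread}
\end{equation}

In case (i), take $u\in U$ with mean zero and norm one. Along a subsequence, $v=u/f_1$ converges with all derivatives to a non-constant analytic function. Choose a closed arc $\cC$ whose image under this limit contains none of its critical values. Since $v$ has a bounded number of monotone pieces, $\psi_x=(v-v(x))^2$ satisfies Eq.~\eqref{eq:sublevel} for $x\in\cC$. Equation~\eqref{eq:spread} gives $\cE(u)\ge ch^2$, whereas Eq.~\eqref{eq:dirichlet} gives $\cE(u)=o(h^2)$.

In case (ii), call $x$ a cusp if $(u/f_\infty)'(x)=0$ for all $u\in U_\infty$. There are at most $N$ cusps. Indeed, given $N+1$ cusps, some non-zero $u\in U_\infty$ would vanish at all of them. It would then have $2N+2$ zeros counted with multiplicity, which is impossible.

Choose $u\in U_\infty$ that vanishes at all cusps and takes a negative value. No global minimiser of $u/f_\infty$ is a cusp, and this persists under small perturbations of $u$. Away from the cusps, $(u,x)\mapsto(u/f_\infty)'(x)$ is a submersion. By Sard's theorem we may therefore perturb $u$ so that all global minima are non-degenerate. They are finite in number, so there is $\tilde u\in U_\infty$ with $(\tilde u/f_\infty)'\ne0$ at each of them.

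Approximate $u$ and $\tilde u$ by elements of $U$, and divide these by $f_1$ to obtain $v$ and $w$. Fix a small $\tau_0>0$. Let $\cC$ be the set of points that minimise $v+\tau w$ globally for some $|\tau|\le\tau_0$. Far along the sequence, $\cC$ lies in finitely many fixed arcs on which $|w'|\ge c$ and $(v+\tau w)''\ge c$. Outside these arcs, $v+\tau w$ exceeds its minimum by at least $c$. The function $-v'/w'$ is uniformly Lipschitz on the arcs and maps $\cC$ onto $[-\tau_0,\tau_0]$, so the measure of $\cC$ is bounded below.

For $x\in\cC$ and the corresponding $\tau$, put $\psi_x=f_1\cdot\big(v+\tau w-\min(v+\tau w)\big)$. This is a bounded non-negative element of $U$ that satisfies Eq.~\eqref{eq:sublevel} and vanishes at $x$. Hence $T\psi_x(x)\le C\Theta(x)$, contradicting Eq.~\eqref{eq:spread}.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:proper-trig} and \ref{thm:improper-trig}]
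Let $q=2N$ if $A=1$ and $q=N$ if $A>1$, so that $\epsilon^q=1/M$. Let $E$ be the $2N$-dimensional space of mean-zero trigonometric polynomials of degree at most $N$. Fix a ball $\mathcal B\subset E$ about zero so small that $1+g$ belongs to $\cT$ and satisfies the conditions of Lemma~\ref{lem:reduction} for all $g\in\mathcal B$. For $W\in\mathcal W$ and small $\eta>0$, put
\[
\cG=\{g\in\mathcal B:\mise(W,1+g)\le\eta^2r\}.
\]
Suppose that $\cG$ contains some $g_1$, and let $f_1=1+g_1$. Equation~\eqref{eq:mise} gives $\|W\|^2\le1/h_0$ and $\|(T-I)f_1\|\le\eta h_0^2$.

For a small constant $c_1$, the restriction of $T-I$ to $E$ has at least $q$ singular values above $c_1h_0^2$. Otherwise its norm would be at most $c_1h_0^2$ on a subspace of dimension $2N-q+1$. Adjoining $f_1$ would give a space of dimension $2$ or $N+2$, respectively, on which the norm is at most $(3c_1+\eta)h_0^2$. This contradicts Lemma~\ref{lem:korovkin}.

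For $g\in\cG$ we have $\|(T-I)(g-g_1)\|\le2\eta h_0^2\epsilon$. The volume of $\cG$ is thus at most $C(\eta\epsilon)^q=C\eta^q/M$. If $\eta$ is small, these sets do not cover $\mathcal B$. Lemma~\ref{lem:reduction} at an uncovered point gives $R_A(\cT)\ge cr$. Finally, $\Rp\ge R_1$.
\end{proof}

The following shift is a deterministic version of data sharpening \cite{Hall}.

\begin{lem}\label{lem:shift}
Let the density $p\ge\rho/2$ be a trigonometric polynomial of degree at most $N_1$, where $\|p''\|\le C$ and $hN_1\to0$. There is a weight function of the form \eqref{eq:shifted} with $|\delta|\le C$ and $T1\le C$ such that every density $f$ with $f''\in L^2$ satisfies
\[
\|(T-I)f\|\le\tfrac12h^2\|(f-p)''\|+Ch^2\|(f-p)'\|.
\]
Its integrated variance is at most $\kappa/(nh)$.
\end{lem}

\begin{proof}
Convolution with $K_h$ multiplies the $j$th Fourier coefficient by a number within $(2\pi jh)^2/2$ of one. Hence $K_h*q=p$ for a trigonometric polynomial $q$ with integral one, $\|q-p\|\le Ch^2$ and $\sup|q-p|\le C\sqrt{N_1}h^2\to0$. Let $F_p,F_q$ be the primitives that vanish at zero, and put $S=F_q^{-1}\circ F_p$. This diffeomorphism of the circle carries $p$ to $q$. It satisfies $c\le S'\le C$ and $|S(y)-y|\le Ch^2$. Define $\delta$ by $S(y)=y+h^2\delta(y)$.

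Write $g=f-p$ and $v=g/p$. The density of $S(X_1)$ is $q+g+\zeta$, where
\[
\zeta=(q-p)\,v\circ S^{-1}+p\,(v\circ S^{-1}-v).
\]
Since $g$ has mean zero, $\|\zeta\|\le Ch^2(\sup|v|+\|v'\|)\le Ch^2\|g'\|$. The bias is $(K_h*g-g)+K_h*\zeta$, which gives the first bound. The second follows from $\int dx\,W^2(y,x)=\kappa/h$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:proper-trig} and \ref{thm:proper-sobolev}]
For $\cT$, take a net of at most $M$ points $p\in\cT$ with mesh $C\epsilon$, and apply Lemma~\ref{lem:shift} with $h=h_0$. Select the point nearest to the pilot estimate $\tilde f$ of Appendix~\ref{app:pilot}. The selected $W$ has $\langle\mise(W,f)\rangle\le Cr$, and Lemma~\ref{lem:concentration} transfers this bound to the tuned estimator.

For $\cS$, we use the following result \cite{Luschgy,Allard}. A real Hilbert ellipsoid with semi-axes $a_i\sim\gamma i^{-s}$, $s>0$, has logarithmic covering number asymptotic to $s(\gamma/t)^{1/s}$ as the radius $t$ tends to zero. Fix $\Lambda>1$ and use the norm $(\|g''\|^2+\Lambda^2\|g'\|^2)^{1/2}$ on mean-zero functions. The Sobolev ball has $\gamma=L/\pi$, so $\cS$ has a net of $M$ points with mesh $(1+o(1))\epsilon$. Projection onto the closed convex set $\cS$ places the points in $\cS$.

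Put $h=\kappa^{1/5}h_0$ and truncate each point at degree $N_1=\lceil(k/h)^{1/2}\rceil$. Since $N_1/k\to\infty$, this moves it by $o(\epsilon)$ in norm and by $o(1)$ uniformly. Since $hN_1\to0$, Lemma~\ref{lem:shift} applies. Select the point nearest to $\tilde f$. By Eq.~\eqref{eq:pilot} and Lemma~\ref{lem:concentration}, the MISE is at most
\[
\Big(1+\frac C\Lambda+o(1)\Big)\Big(\frac{h^4\epsilon^2}4+\frac\kappa{nh}\Big)=\Big(1+\frac C\Lambda+o(1)\Big)\frac54\kappa^{4/5}r.
\]
Let $\Lambda\to\infty$.
\end{proof}

For the matching lower bound, fix $\theta,\eta\in(0,1/2)$, and put $m=\lfloor k/(2s)\rfloor$ and $H=h_0/\eta$. Then $\epsilon\sim L(2\pi m)^{-s}$ and $h_0m\to0$. Let $E$ now be the space of real trigonometric polynomials with frequencies $\theta m<|j|\le m$. Write $D$ for its dimension and $P$ for the orthogonal projection onto it. Products over $j$ run over these frequencies. On the ellipsoid $\mathcal B=\{g\in E:\|g\|_\beta\le L\}$,
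\begin{equation}
\sup|g|=O(m^{1/2-\beta})\qquad\text{and}\qquad\|g''\|\le2\theta^{-s}\epsilon.\label{eq:prior}
\end{equation}

\begin{lem}\label{lem:det}
Let $W$ be bounded with $\overline W\le1$ and $T1\le8$, and define $h$ by
\begin{equation}
\frac1h=\frac{\|W\|^2}\kappa+\frac{\sqrt5}H.\label{eq:effective}
\end{equation}
Suppose that $f_1\in1+\mathcal B$ satisfies $\|(T-I)f_1\|\le H^2\epsilon$. Then the operator
\[
Gu=P\big[(u-Tu)/f_1\big]-\eta h_0^2u''
\]
on $E$ satisfies $\det G\ge\prod_j\big[(1-o(1))\tfrac12h^2(2\pi j)^2\big]$, uniformly in $W$ and $f_1$.
\end{lem}

\begin{proof}
Constants may depend on $\theta$ and $\eta$. For $u\in E$ and $v=u/f_1$, we have $\|u'\|\asymp m\|u\|$ and $\sup|u|\le\sqrt D\|u\|$. The last term of Eq.~\eqref{eq:dirichlet} is therefore $O(\sqrt mh_0^2\epsilon)\|u\|^2=o(h_0^2)\|u'\|^2$, and
\begin{equation}
(u,Gu)\ge\cE(u)+\tfrac34\eta h_0^2\|u'\|^2.\label{eq:form}
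\end{equation}
A real matrix with positive definite symmetric part has determinant at least that of its symmetric part. This is the Ostrowski--Taussky inequality \cite[Section~7.8]{Horn}. It thus suffices to bound the determinant of the quadratic form on the right of Eq.~\eqref{eq:form}.

Put $\omega=|\log(h_0m)|^{-1/4}\to0$ and $\ell=\omega/m$, so that $\ell\ge H$. Let
\[
\chi(y)=1-\int_{|x-y|\le\ell}dx\,W(y,x)\ge0
\]
be the mass that is lost or moved further than $\ell$.

\emph{Case 1: $\int\chi\ge\omega$.} Let $\Phi(x)\in\mathbb R^D$ list the values of an orthonormal basis of $E$. Then $|\Phi|^2\equiv D$, and summing a geometric series gives
\[
|\Phi(x)-\Phi(y)|^2=2\sum_j\big(1-\cos2\pi j(x-y)\big)\ge cD\min\{1,m^2|x-y|^2\}.
\]
Because $|\Phi|$ is constant, $|a\Phi(x)-b\Phi(y)|^2\ge ab|\Phi(x)-\Phi(y)|^2$ for $a,b>0$. The form $\cE$ therefore has trace at least $cD\omega^2\int\chi\ge cD\omega^3$. Its eigenvalues lie in $[0,C]$, since $\overline W$ and $T1$ are bounded. The second term of Eq.~\eqref{eq:form} is at least $\mu\|u\|^2$ with $\mu=c(h_0m)^2$. By concavity of $t\mapsto\log(\mu+t)$ on $[0,C]$,
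\[
D^{-1}\log\det G\ge\log\mu+c\omega^3\log(1+C/\mu)\ge\log\mu+c/\omega.
\]
As $h\le H$ and $\omega\to0$, this exceeds the required bound.

\emph{Case 2: $\int\chi<\omega$.} Put
\[
\sigma_0^2(y)=\int_{|x-y|\le\ell}dx\,W(y,x)\min\{|x-y|^2,H^2\}\le H^2.
\]
For $|x-y|\le\ell$, the difference quotient of $v$ between $y$ and $x$ differs from $u'(y)$ by at most
\[
\xi(y)=|v'(y)-u'(y)|+\int_{|z-y|\le\ell}dz\,|v''(z)|.
\]
Equation~\eqref{eq:prior} and Bernstein's inequality for trigonometric polynomials give $\|v'-u'\|=o(m)\|u\|$ and $\|v''\|\le Cm^2\|u\|$. Hence $\|\xi\|=o(1)\|u'\|$, and Eq.~\eqref{eq:form} yields
\[
(u,Gu)\ge\int dy\,a\,(u')^2,\qquad\text{where}\quad a=\tfrac12(\sigma_0^2+\eta h_0^2).
\]
Differentiation maps $E$ onto itself with determinant $\prod_j|2\pi j|$. Let $u_i$ be an orthonormal eigenbasis of the form $\int au^2$ on $E$. Jensen's inequality and $\sum_iu_i^2\equiv D$ give $\sum_i\log\int au_i^2\ge D\int\log a$. It remains to show that $\int\log(2a)\ge2\log h-o(1)$.

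Put $\sigma^2=\sigma_0^2+H^2\chi>0$. For $0<t\le H$, the Cauchy--Schwarz inequality gives
\[
t^2-\sigma^2(y)\le\int dx\,W(y,x)\big(t^2-|x-y|^2\big)_+\le\left(\frac{16t^5}{15}\int dx\,W^2(y,x)\right)^{1/2}.
\]
If $\sqrt5\sigma(y)\le H$, the choice $t=\sqrt5\sigma(y)$ gives $\int dx\,W^2(y,x)\ge\kappa/\sigma(y)$. Otherwise $1/\sigma(y)<\sqrt5/H$. Thus $\int\sigma^{-1}\le1/h$, and $\int\log\sigma\ge\log h$ by Jensen's inequality. Finally,
\[
\int\log(2a)\ge\int\log(\sigma^2+\eta h_0^2)-\frac{H^2}{\eta h_0^2}\int\chi\ge2\log h-\frac\omega{\eta^3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:proper-sobolev}]
Fix $0<\gamma<1$, and choose $\theta$ so small that
\[
\Gamma=1-\theta+\theta\log\theta+\frac{1-\theta}s\log\frac1\gamma>1.
\]
By Eq.~\eqref{eq:prior}, the densities in $1+\mathcal B$ belong to $\cS$ and satisfy the conditions of Lemma~\ref{lem:reduction}. Take $W\in\mathcal W$ with $A=1$, define $h$ by Eq.~\eqref{eq:effective}, and put
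\[
\cG=\big\{g\in\mathcal B:\|(T-I)(1+g)\|\le\tfrac12\gamma h^2\epsilon-2\theta^{-s}\eta\sqrt r\big\}.
\]
If $\cG$ is not empty, apply Lemma~\ref{lem:det} with any $f_1\in1+\cG$. By Eq.~\eqref{eq:prior}, $G$ maps $\cG$ into the ball of radius $(1+o(1))\gamma h^2\epsilon/2$ about $P[(T1-1)/f_1]$. The semi-axes of $\mathcal B$ are $L|2\pi j|^{-\beta}$, so
\[
\frac{\operatorname{vol}\cG}{\operatorname{vol}\mathcal B}\le\prod_j\Big[(1+o(1))\,\gamma\,\Big(\frac{|j|}m\Big)^s\Big]=\exp\big(-(\Gamma+o(1))k\big)=o(1/M).
\]
Some $g\in\mathcal B$ therefore lies in none of the sets $\cG$. Put $f=1+g$.

By Eqs.~\eqref{eq:mise} and \eqref{eq:effective}, each $W\in\mathcal W$ has integrated variance at least $\gamma^2\kappa/(nh)-\eta r$. Consequently,
\[
\mise(W,f)^{1/2}\ge\gamma\Big(\frac{h^4\epsilon^2}4+\frac\kappa{nh}\Big)^{1/2}-\big(2\theta^{-s}\eta+\sqrt\eta\big)\sqrt r.
\]
The first bracket is at least $\frac54\kappa^{4/5}r$ for every $h$. Apply Lemma~\ref{lem:reduction}, and let $n\to\infty$, $\eta\to0$ and $\gamma\to1$ in this order.
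\end{proof}

We turn to the improper constructions. The anchors in the next lemma are weighted Fekete points. The argument follows Fej\'er \cite{Fejer}, and a closely related equilibrium problem is studied in \cite{Semmler}.

\begin{lem}\label{lem:fekete}
For every $f\in\cT$ there are $Q=N+1$ anchors with $x_1=0$ such that $Jf=f$. Their mutual distances are bounded below in terms of $N$ and $\rho$.
\end{lem}

\begin{proof}
Choose $x_2,\ldots,x_Q$ to maximise $\prod_{j<l}\sin^2\pi(x_j-x_l)\big/\prod_lf(x_l)$. Since $\rho\le f\le2N+1$, comparison with equally spaced points bounds the numerator below. This gives the separation.

For $l\ge2$, stationarity gives $f'(x_l)=f(x_l)\varphi_l'(x_l)=(Jf)'(x_l)$. Thus $f-Jf$ has $N$ double zeros and a further zero at $x_1$. Its degree is at most $N$, so it vanishes.
\end{proof}

Write $[g]=\|g''\|+Q^{-1}\|g'''\|$.

\begin{lem}\label{lem:anchored}
Suppose that either the anchors are $x_l=(l-1)/Q$, or $Q$ is fixed and their separation is bounded below. Fix $\alpha\in[1/2,1)$. Let $h>0$ and $0<d_0\le1$ satisfy $\vartheta=hQd_0^{\alpha-1}\to0$. Then there is a weight function of the form \eqref{eq:anchored} for which $\lambda$, $\sum_l\nu_l$ and $\overline W-1$ tend uniformly to zero, and
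\begin{gather}
W\le\frac C{hd_0^\alpha},\qquad\|W\|^2\le\frac Ch,\nonumber\\
\|(T-I)g\|\le Ch^2\big([g-Jg]+d_0^{2\alpha+1/2}[g]\big)\quad\text{whenever }[g]<\infty.\label{eq:anchored-bias}
\end{gather}
For equally spaced anchors, $C$ depends only on $\alpha$.
\end{lem}

\begin{proof}
Put $d(x)=Q\min_l|x-x_l|\le C$ and $\omega_l(x)=(1+Q|x-x_l|)^{-2}$. In both cases,
\begin{gather*}
cd^2\omega_l\le\varphi_l\le C\omega_l,\qquad|\varphi_l''|\le CQ^2\omega_l,\\
\sum_l\omega_l\le C,\qquad\sum_j\omega_j(x)\omega_l(x_j)\le C\omega_l(x).
\end{gather*}
For fixed $Q$, these follow from Eq.~\eqref{eq:J}. For equal spacing, they follow from $\varphi_l(x)=\sin^2(\pi Qx)/(Q\sin\pi(x-x_l))^2$ and the summability of $(1+|l|)^{-2}$.

Set $h(x)=h\max\{d(x),d_0\}^\alpha$. Where $d(x)<d_0$, take $\lambda=\nu_l=0$. At any other point $x$, put
\[
\tau=Qh(x),\qquad\lambda=C_1\tau^2/d^2(x)\le C_1\vartheta^2,\qquad\bar g=K_{h(x)}*g.
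\]
The equations $T\varphi_l(x)=\varphi_l(x)$ read
\[
\sum_j\nu_j\bar\varphi_l(x_j)=a_l,\qquad\text{where}\quad a_l=\varphi_l(x)-(1-\lambda)\bar\varphi_l(x).
\]
We have $|\bar\varphi_l-\varphi_l|\le C\tau^2\omega_l$, so $a_l=\lambda\varphi_l(x)+O(\tau^2\omega_l(x))$. For a large constant $C_1$, this gives $\tau^2\omega_l(x)\le a_l\le C\lambda\omega_l(x)$. The matrix of the system differs from the identity by $O(\tau^2)$ as an operator for the norm $\max_l|\nu_l|/\omega_l(x)$. The system therefore has a solution with $\nu_l=a_l+O(\tau^2\lambda\omega_l(x))$. Since $\lambda\to0$, we obtain $0\le\nu_l\le C\lambda\omega_l(x)$.

It follows that $T1\le C$ and $W(y,x)\le C/h(x)$. Hence $\|W\|^2\le C\int dx/h(x)\le C/h$, because $\alpha<1$. The function $h(x)$ has Lipschitz constant at most $\vartheta$, so $h(x)=(1+O(\vartheta))h(y)$ wherever $K_{h(x)}(y-x)>0$. The first term of Eq.~\eqref{eq:anchored} thus has mass $1+O(\vartheta)$. Since $h(x)=O(\vartheta/Q)$, each $y$ meets the kernels of at most one anchor $x_l$. That anchor adds mass at most
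\[
C\int dx\,\frac{\lambda\omega_l}{h(x)}\le ChQ^2\int_{d\ge d_0}dx\,d^{\alpha-2}\omega_l\le C\vartheta.
\]

For the bias, let $u=g-Jg$, which vanishes at the anchors. Let $u^*(x)$ be the supremum of $|u''|$ within distance $C/Q$ of $x$, where $C/Q$ exceeds every gap between anchors. Then $|u(x)|\le Cd(x)Q^{-2}u^*(x)$. Where $d(x)\ge d_0$,
\[
(T-I)g(x)=(T-I)u(x)=(1-\lambda)(\bar u-u)(x)-\lambda u(x)+\sum_l\nu_l\,(\bar u-u)(x_l).
\]
Since $\lambda dQ^{-2}=C_1h^2d^{2\alpha-1}\le Ch^2$, this is bounded in absolute value by
\[
Ch^2\Big(u^*(x)+\sum_l\omega_l(x)u^*(x_l)\Big).
\]
Sobolev's inequality on arcs of length $O(1/Q)$ gives $\|u^*\|^2+Q^{-1}\sum_lu^*(x_l)^2\le C[u]^2$. This yields the first term of Eq.~\eqref{eq:anchored-bias}. On the remaining arc about $x_l$, whose length is at most $2d_0/Q$, the bias is at most $h^2d_0^{2\alpha}g^*(x_l)$. This yields the second.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:improper-trig}]
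The anchor configurations with $x_1=0$ and the separation of Lemma~\ref{lem:fekete} form a compact subset of an $N$-dimensional torus. Choose a net of at most $M$ of them with mesh $C\epsilon$. On polynomials of degree at most $N$, the operator $J$ is a Lipschitz function of the configuration. Select the net point that minimises $[\tilde f-J\tilde f]$, where $\tilde f$ is the pilot estimate. Lemma~\ref{lem:fekete} and Appendix~\ref{app:pilot} give $\langle[f-Jf]^2\rangle\le C\epsilon^2$.

Apply Lemma~\ref{lem:anchored} with $h=h_0$ and $d_0=n^{-1/5}$. Since $a<N/2$, we have $h_0\le n^{-c}$, so $\vartheta\to0$ for a fixed $\alpha$ close to one. Then $h^2d_0^{2\alpha+1/2}\le d_0^{5/2}=n^{-1/2}$ and $W\le Cn^{2/5}$. The selected $W$ has $\langle\mise(W,f)\rangle\le Cr$, and Lemma~\ref{lem:concentration} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:improper-sobolev}]
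In this proof, constants $C$ depend only on $L$, while $O$ and $o$ terms may depend on all fixed parameters. Note that $f\le1+L$ on $\cS$. For an absolute constant $C_2$ chosen below, take equally spaced anchors with
\[
Q=\Big\lfloor\frac k{3s+C_2}\Big\rfloor,\qquad m=2Q,\qquad\epsilon_1=L(2\pi m)^{-s}.
\]
Let $W$ be given by Lemma~\ref{lem:anchored} with $h=(n\epsilon_1^2)^{-1/5}$, $\alpha=1/2$ and $d_0=hQ\to0$.

We first record two properties of $J$. The Fourier series of Fej\'er's kernel gives $J1=1$ and
\begin{equation}
Je_j=(1-j/Q)\,e_j+(j/Q)\,e_{j-Q}\qquad\text{for }0<j<Q.\label{eq:alias}
\end{equation}
Moreover,
\begin{equation}
[Jg]\le CQ\|g'\|.\label{eq:Jbound}
\end{equation}
For the frequencies $|j|<Q/2$ of $g$, this follows from Eq.~\eqref{eq:alias} and its conjugate. For the rest of $g$, use $[Jg]\le CQ^2\|Jg\|$ and $\|Jg\|^2\le Q^{-1}\sum_lg(x_l)^2\le C(\|g\|+\|g'\|/Q)^2$.

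For $0<j<Q/2$, Eq.~\eqref{eq:alias} shows that $e_{j-Q}$ equals $-(Q-j)e_j/j$ modulo the range of $J$. Let $\Pi$ be the linear map that makes these replacements and their conjugates, removes the constant term, and fixes all other $e_j$. Then $(I-J)\Pi=I-J$ and $\|\Pi g\|_\beta\le2\|g\|_\beta$. The function $\Pi g$ has no frequencies with $m/4<|j|<m/2$.

For $f\in\cS$, the part of $\Pi f$ of degree at most $m$ lies in an ellipsoid. In the norm $\|g'\|$, its semi-axes are $2(m/|j|)^{s+1}$ times $\epsilon_1/(2\pi m)$, where $j$ runs over the remaining frequencies. By comparison of volumes, it can be covered by $\prod_j6(m/|j|)^{s+1}$ balls of radius $\epsilon_1/(2\pi m)$. Since
\[
\int_0^{1/4}dt\,\log\frac1t+\int_{1/2}^1dt\,\log\frac1t=\frac34,
\]
this number is at most $\exp((3s+C_2-1)Q)$ for a suitable $C_2$.

Also cover $\cS$ in $L^2$ by balls of radius $\Lambda m^{-\beta}$, where $\Lambda=\min\{m^{1/4},1/d_0\}\to\infty$. By the entropy result quoted above, $\exp(o(m))$ balls suffice. The two coverings together partition $\cS$ into at most $M$ cells.

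Let $g$ be the difference of two densities in one cell. Splitting $\Pi g$ at degree $m$ and using Eq.~\eqref{eq:Jbound} gives $[g-Jg]\le C\epsilon_1$. Interpolation between $\|g\|$ and $\|g\|_\beta$ gives $\|g^{(i)}\|=O(\Lambda m^{i-\beta})$ for $i\le3$. Since $\sup|g|^2\le2\|g\|\|g'\|$, we obtain
\begin{equation}
[g-Jg]\le C\epsilon_1,\qquad d_0^{3/2}[g]=o(\epsilon_1),\qquad Q\sup|g|=o(\epsilon_1).\label{eq:cell}
\end{equation}

Choose a density $p$ in each cell. Its candidate is $w(x)W(y,x)$ with $w=p/Tp$, a multiplicative correction in the spirit of \cite{Hjort}. The densities in $\cS$ are uniformly Lipschitz, so $w\to1$ uniformly and the mass tends to one. Equations~\eqref{eq:anchored-bias} and \eqref{eq:Jbound} give $\|w-1\|=O(h^2Q)$. The bias at $f=p+g$ is
\[
w\,(T-I)g+(w-1)g.
\]
Select the cell that contains the pilot estimate. By Eqs.~\eqref{eq:Jbound} and \eqref{eq:pilot}, the bounds \eqref{eq:cell} hold in root mean square for $g=f-p$. Lemmas~\ref{lem:anchored} and \ref{lem:concentration} now bound the MISE by $C(h^4\epsilon_1^2+1/(nh))=2Cn^{-4/5}\epsilon_1^{2/5}$. Finally,
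\[
\frac{\epsilon_1}\epsilon\to\Big(\frac{3s+C_2}{4s}\Big)^s\le\exp(C_2/3)\Big(\frac34\Big)^s,
\]
and the claim follows from Theorem~\ref{thm:proper-sobolev}.
\end{proof}

\section{Pilot estimates\label{app:pilot}}

The pilot $\tilde f$ is the $L^2$ projection of a truncated empirical Fourier series onto the closed convex class $\cT$ or $\cS$. The projection does not increase the error. The pilot may use the same sample as the final estimator, because Lemma~\ref{lem:concentration} is uniform over the candidates.

For $\cT$, we truncate at degree $N$ and obtain $\langle\|\tilde f-f\|^2\rangle\le2N/n=o(\epsilon^2)$. All norms are equivalent on polynomials of degree at most $N$.

For $\cS$, we truncate at degree $\lfloor n^{1/(2\beta+1)}\rfloor$ and obtain $\langle\|\tilde f-f\|^2\rangle=O(n^{-2\beta/(2\beta+1)})$. The interpolation inequality $\|g^{(i)}\|\le\|g\|^{1-i/\beta}\|g\|_\beta^{i/\beta}$, Jensen's inequality and Eq.~\eqref{eq:regime} then give
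\begin{equation}
\big\langle\|(\tilde f-f)^{(i)}\|^2\big\rangle=o\big(k^{-2(\beta-i)}\big)\qquad\text{for integers }0\le i<\beta,\label{eq:pilot}
\end{equation}
uniformly over $f\in\cS$.

\end{document}
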